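# The Price of Exploration Risk in Online Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse agents that learn from bandit feedback randomize their actions. Their risk is usually evaluated after the action has been drawn, so the risk created by exploration is never counted. We determine the regret when it is counted. If risk is assessed at the start of each episode, we find the minimax regret for every law-invariant coherent risk measure, up to logarithmic and dimension-dependent factors and the bias of the empirical risk. For the Conditional Value at Risk (CVaR) at level $\alpha$, it is $\sqrt T+\min\{\alpha^{-1/3}T^{2/3},(1-\alpha)^{1/2}T^{3/4}\}$. Every risk measure other than the expectation has a rate between $T^{2/3}$ and $T^{3/4}$, and every exponent in this range occurs. For very small $\alpha$, one-point gradient descent is minimax optimal on the ball up to an absolute constant, in every dimension and for arbitrarily long horizons. If CVaR is instead assessed before the game starts, the minimax regret with additive noise and one sample per episode is $\tilde\Theta(T^{4/5})$.

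## 1. Introduction

In an online convex game, each agent repeatedly selects an action and incurs a cost that also depends on the actions of the others. When an agent observes only its own costs, it learns by perturbing its action at random (Flaxman et al., 2005). A risk-neutral agent can then achieve regret $\tilde{\mathcal O}(\sqrt T)$ (Bubeck et al., 2021), and recent algorithms attain $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ in dimension $d$ against adaptive opponents (Bakhtiari et al., 2026; He & Zhang, 2026).

Wang, Shen and Zavlanos (2022a) introduced a version of this problem in which the agents minimize CVaR, following single-agent work by Cardoso & Xu (2019). In each episode their agents draw a perturbed action, hold it for about $T^a$ samples with $a\in(0,1)$, and take a one-point gradient step. They state a regret bound of $\tilde{\mathcal O}(T^{1-a/4})$. Later work adds momentum (Wang et al., 2022b) and delayed feedback (S. Wang et al., 2024). In these papers the CVaR is evaluated at the realized action. The agent is therefore averse to the randomness of its environment and neutral to its own, although a high cost is equally harmful in both cases.

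In this paper we ask what regret is achievable when the agent applies its risk measure to both sources of randomness. The answer depends on when the risk is assessed. For CVaR at a fixed level $\alpha\in(0,1)$, fixed dimension, additive noise and one sample per episode, it is as follows.

| Risk is assessed | Minimax regret | Reference |
|---|---|---|
| after the action is drawn | $\tilde\Theta(T^{1/2})$ | known from convex bandits |
| at the start of each episode | $\tilde\Theta(T^{2/3})$ | Theorems 1 and 2 |
| before the game starts | $\tilde\Theta(T^{4/5})$ | Theorem 4 |

The second row is a special case of a formula for all law-invariant coherent risk measures. In that setting, symmetric perturbation in every episode forces regret $\Omega(T^{3/4})$. It is thus suboptimal at every fixed CVaR level in $(0,1)$, but we show that it becomes optimal when the level is very small.

To our knowledge, these rates are new. Risk over an algorithm's own randomization is studied in competitive analysis by Christianson et al. (2024). Vakili et al. (2018) charge the variance of decisions in stochastic problems with finitely many actions, and Ahn et al. (2022) study the variability of the output of optimization methods. Closest to our third row is the $n^{-1/4}$ lower bound of Besbes & Rieger (2026) for a risk-averse newsvendor with $n$ given samples. In risk-neutral convex bandits, one-point gradient descent is known to be optimal only for horizons that are short relative to the dimension and confidence level (Rajaraman & Han, 2026; He & Zhang, 2026). The barriers of Hu et al. (2016) concern methods that rely on bias and variance bounds for gradient estimates. Our lower bounds apply to all strategies.

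Two difficulties arise. First, an agent can reduce its risk by exploring less often or by exploring less far, and short perturbations normally introduce a smoothing bias. We avoid this bias by contracting the queries of an arbitrary convex bandit algorithm toward their mean. Second, a lower bound must also defeat an agent that explores on a predictable schedule. Our opponents do so by centering the cost at the agent's mean action and by withholding information whenever the agent randomizes widely.

Section 2 gives the model. Sections 3 and 4 prove upper and lower bounds for risk assessed in each episode, and Section 5 treats risk assessed before the game. Section 6 evaluates the rates for specific risk measures, and Section 7 concludes.

## 2. Problem Definition

We fix one agent. Its action $x$ lies in a convex body $\mathcal X\subset\mathbb R^d$ of diameter at most $D_x$, and $z$ denotes the joint action of the other agents. Its cost is $J(x,z,\xi)$, where $\xi$ is random.

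**Assumption 1.** $J$ is convex in $x$ and $|J|\le U$.

**Assumption 2.** $J$ is $L_0$-Lipschitz in $x$.

These follow from the assumptions of Wang et al. (2022a). The games in our lower bounds are also Lipschitz in $z$, as required there.

For a bounded random variable $W$ and $\alpha\in(0,1]$, let $\mathrm{CVaR}_\alpha[W]=\inf_u\{u+\alpha^{-1}\mathbb E(W-u)_+\}$, and let $\mathrm{CVaR}_0$ be the essential supremum. The agent uses a risk measure

$$\rho[W]=\sup_{\nu\in\mathcal M}\int_{[0,1]}\mathrm{CVaR}_\alpha[W]\,\nu(d\alpha),$$

where $\mathcal M$ is a nonempty set of probability measures. These are the law-invariant coherent risk measures on an atomless space (Kusuoka, 2001; Jouini et al., 2006). We call $\rho$ *spectral* if $\mathcal M$ is a singleton. Like CVaR, $\rho$ is monotone, subadditive, positively homogeneous and translation equivariant, and for every $\sigma$-field $\mathcal G$,

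$$\mathbb EW\le\rho\big[\mathbb E[W\mid\mathcal G]\big]\le\rho[W].\tag{1}$$

In episode $t$, the agent's history consists of its past random draws, actions and observations. The agent selects a distribution $p_t$ on $\mathcal X$ as a function of this history, and the opponents select $z_t$. The agent then draws $\hat x_t\sim p_t$ and observes $J(\hat x_t,z_t,\xi_t^j)$ for $n_t$ fresh independent copies of $\xi$. The numbers $n_t$ are fixed in advance. As usual for adaptive opponents, $z_t$ may depend on the whole past, and hence on $p_t$, but not on the current draws.

Write $C_t(x)=\rho[J(x,z_t,\xi)]$. For a distribution $p$, write $\rho_t(p)=\rho[J(X,z_t,\xi)]$, where $X\sim p$ is independent of $\xi$. In both expressions $z_t$ is held fixed. The *interim regret* is

$$R^{\rm int}(T)=\mathbb E\Big[\sum_{t=1}^T\rho_t(p_t)-\min_{x\in\mathcal X}\sum_{t=1}^TC_t(x)\Big].$$

The regret of Wang et al. (2022a) has $C_t(\hat x_t)$ in place of $\rho_t(p_t)$. Since CVaR is concave in the distribution, $R^{\rm int}$ bounds the expectation of their regret.

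Against a fixed sequence $z_1,\dots,z_T$, let $\bar p_t$ be the unconditional law of $\hat x_t$. The *ex-ante regret* is

$$R^{\rm ante}(T)=\sum_{t=1}^T\rho_t(\bar p_t)-\min_{x\in\mathcal X}\sum_{t=1}^TC_t(x).$$

This notion involves no adaptive opponents and does not depend on when the agent makes its random draws.

Throughout, $\varepsilon$ is a fair sign independent of all other variables. For $\beta\sim\mathrm{Bernoulli}(\gamma)$, define

$$\phi(\gamma)=\rho[\varepsilon\beta],\qquad \Psi_\rho(T)=\min_{\gamma,\delta\in(0,1]}\Big\{\frac1\delta\sqrt{\frac T\gamma}+T\delta\,\phi(\gamma)\Big\}.\tag{2}$$

Thus $\phi(\gamma)\in[0,1]$ is the risk of a fair unit bet placed with probability $\gamma$. Taking $\gamma=1$ and $\delta=T^{-1/4}$ for the upper bound, we have $\sqrt T\le\Psi_\rho(T)\le2T^{3/4}$. The next lemma is proved in Appendix A.1.

**Lemma 1.**

1. If $|V|\le|W|$, then $\rho[\varepsilon V]\le\rho[\varepsilon W]$.
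2. $\phi(\gamma)$ is nondecreasing and $\phi(\gamma)/\gamma$ is nonincreasing. In particular, $\phi$ is continuous on $(0,1]$.
3. If $|W|\le c$ and $\mathbb P(W\ne0)\le\gamma$, then $\rho[W]\le\mathbb EW+2c\,\phi(\gamma)$.

Let $\hat C_t(x)$ be the risk of the empirical distribution of $J(x,z_t,\xi_t^j)$, $j\le n_t$, and let $\bar C_t(x)$ be its expectation over these samples. By coherence, $C_t$, $\hat C_t$ and $\bar C_t$ are convex, $L_0$-Lipschitz and bounded by $U$. Finite sampling enters our upper bounds only through

$$B_T=\sum_{t=1}^T\sup_{z_t}\Big\{\max_x(\bar C_t-C_t)(x)-\min_x(\bar C_t-C_t)(x)\Big\}.$$

We do not optimize this term. The following elementary bounds, proved in Appendix A.2, suffice here.

**Lemma 2.** If the noise is additive, that is, $J=f(x,z)+e(z,\xi)$, then $B_T=0$. If $\rho=\mathrm{CVaR}_\alpha$ with $\alpha>0$, then $B_T\le2U\sum_t(\alpha n_t)^{-1/2}$ in every game.

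## 3. Learning with Rare and Short Probes

We use a risk-neutral algorithm as a subroutine. The following statement is the main theorem of Bakhtiari et al. (2026), after rescaling and taking the failure probability of order $1/M$.

**Proposition 1 (Bakhtiari et al.).** For every $M\le T$ there is an $M$-round algorithm $\mathcal A$ with the following property. In round $k$, an adaptive adversary chooses a convex function $\ell_k:\mathcal X\to[-U,U]$. Then $\mathcal A$ draws $y_k\in\mathcal X$ and observes a number in $[-U,U]$ with conditional mean $\ell_k(y_k)$. Its regret satisfies

$$\mathbb E\max_{x\in\mathcal X}\sum_{k=1}^M\big(\ell_k(y_k)-\ell_k(x)\big)\le U\kappa\sqrt M,$$

where $\kappa$ is an absolute constant times $d^{3/2}\ln^6(2dT)$.

Algorithm 1 plays the mean of the next query of $\mathcal A$. With probability $\gamma$, it instead moves a fraction $\delta$ of the way from this mean to the query.

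> **Algorithm 1: Rare and short probes**
>
> **Require:** $\gamma,\delta\in(0,1]$, and $\mathcal A$ restarted after every $M=\lceil\gamma T\rceil$ updates.
>
> For $t=1,\dots,T$:
> 1. Let $q_t$ be the law of the next query of $\mathcal A$ given its past, and let $x_t$ be the mean of $q_t$.
> 2. Draw $\beta_t\sim\mathrm{Bernoulli}(\gamma)$.
> 3. If $\beta_t=0$, play $\hat x_t=x_t$ and discard the observations.
> 4. If $\beta_t=1$, let $\mathcal A$ draw $y_t\sim q_t$, play $\hat x_t=x_t+\delta(y_t-x_t)$, and return $\hat C_t(\hat x_t)$ to $\mathcal A$.

Exploring in a random subset of the rounds is classical (McMahan & Blum, 2004; Dani & Hayes, 2006). The contraction is related to the convex combinations in the kernels of Bubeck et al. (2021).

The loss seen by $\mathcal A$ is $\ell_t(y)=\bar C_t(x_t+\delta(y-x_t))$. Let $H_t=\mathbb E_{y\sim q_t}\ell_t(y)$. The next two lemmas, proved in Appendices A.3 and A.4, bound the cost of learning and the cost of risk.

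**Lemma 3.** We have $H_t\ge\bar C_t(x_t)$. Moreover, for some $K=\mathcal O((U+L_0D_x)\kappa)$,

$$\mathbb E\max_{x\in\mathcal X}\sum_{t=1}^T\big(H_t-\bar C_t(x)\big)\le\frac K\delta\sqrt{\frac T\gamma}.$$

**Lemma 4.** In every episode, $\rho_t(p_t)\le\mathbb E_{X\sim p_t}C_t(X)+4L_0D_x\,\delta\,\phi(\gamma)$.

Lemma 3 has no smoothing term of order $\delta T$. Such a term would dominate the cost of risk whenever $\phi(\gamma)$ is small.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with a minimizer $(\gamma,\delta)$ of (2) satisfies, against any opponents,

$$R^{\rm int}(T)\le(K+4L_0D_x)\,\Psi_\rho(T)+B_T.$$

*Proof.* We have $\mathbb E_{X\sim p_t}\bar C_t(X)=(1-\gamma)\bar C_t(x_t)+\gamma H_t\le H_t$. By Lemma 4 and the definition of $B_T$, every $x$ therefore satisfies

$$\sum_t\big(\rho_t(p_t)-C_t(x)\big)\le\sum_t\big(H_t-\bar C_t(x)\big)+4L_0D_xT\delta\phi(\gamma)+B_T.$$

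Maximize over $x$, take expectations and apply Lemma 3. ∎

## 4. Lower Bounds on the Interim Regret

This section uses a game with deterministic costs, so the values of $n_t$ are irrelevant. For $\lambda\ge1$, let $\mathcal G(d,\lambda)$ be the game in which $\mathcal X$ is the unit ball and

$$J(x,z)=\langle g,x\rangle+h,\qquad z=(g,h),\quad\|g\|\le1,\quad|h|\le\lambda+1.$$

Here $L_0=1$ and $U=\lambda+2$. The agent may know the game.

### 4.1 A Matching Bound for Every Risk Measure

Let $\zeta_1,\zeta_2,\dots$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. We need a standard Hellinger estimate, which we prove in Appendix B.1.

**Lemma 5.** Fix a strategy and two environments. Suppose that their feedback has the same conditional law, except in certain episodes determined by the agent's history. In such an episode the agent observes $\lambda\zeta_t+o_t$ in the first environment and $\lambda\zeta_t+o_t+\Delta_t$ in the second, where $o_t$ and $\Delta_t$ are functions of the history and $\hat x_t$. Let $S=\lambda^{-2}\sum_t\mathbb E_{\hat x_t\sim p_t}\Delta_t^2$, summed over these episodes. Then the laws $P$ and $Q$ of the history in the two environments satisfy

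$$\mathrm{TV}(P,Q)\le\tfrac\pi2\sqrt s+P(S>s)\qquad\text{for all }s>0.$$

For a real random variable $W$, let $\mathcal D[W]=\frac12(\rho[W]+\rho[-W])\ge0$. Call the law of a random vector $X$ *$r$-calm* if $\mathcal D[\langle w,X\rangle]\le r$ for every unit vector $w$. The opponents can charge more than $r$ for any distribution that is not calm. They can also ensure that the agent learns only from the variance of calm distributions. Appendix B.2 turns this into the following bound.

**Lemma 6.** Fix a strategy in $\mathcal G(d,\lambda)$, $r\in(0,1]$ and $V>0$. Suppose that every $r$-calm distribution used by the strategy has $\mathbb E\|X-\mathbb EX\|^2\le V$, and that $72r\sqrt{VT}\le\lambda d$. Then there are opponents against which $R^{\rm int}(T)\ge rT/4$.

The next lemma, proved in Appendix B.3, shows that a bet of size $\delta$ placed with probability $\gamma$ is essentially the least risky way to obtain a given variance.

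**Lemma 7.** Let $r\in(0,1]$ and $v>0$. Suppose that $\delta\phi(\gamma)\le r$ implies $\gamma\delta^2\le v$ for all $\gamma,\delta\in(0,1]$. Then every $r$-calm distribution on $[-1,1]$ has variance at most $4v(1+\ln(1/r))$. If $\rho$ is spectral, the variance is at most $4v$.

**Theorem 2.** Let $\Lambda=1$ if $\rho$ is spectral, and $\Lambda=10+\ln T$ otherwise. For every strategy in $\mathcal G(1,1)$ there are opponents against which

$$R^{\rm int}(T)\ge\frac{\Psi_\rho(T)}{1200\sqrt\Lambda}.$$

*Proof.* Write $\Psi=\Psi_\rho(T)$, and set $r=\Psi/(300T\sqrt\Lambda)\le1$ and $v=4T/\Psi^2$. If $\delta\phi(\gamma)\le r$, the second term in (2) is at most $\Psi/2$. The first term is then at least $\Psi/2$, which means that $\gamma\delta^2\le v$.

Since $1/r\le300\sqrt{T\Lambda}$, we have $1+\ln(1/r)\le\Lambda$ in the nonspectral case. In both cases Lemma 7 bounds the variance of calm distributions by $V=4\Lambda v$. Finally, $72r\sqrt{VT}=288/300\le1$, so Lemma 6 applies. ∎

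The bound extends to any convex body by composing the cost with an affine map from the body onto $[-1,1]$.

### 4.2 Optimality of One-Point Gradient Descent

In dimension one, all three algorithms of Wang et al. (2022a) play $x_t\pm\delta$ with equal probability. This distribution has variance $\delta^2$ and $\mathcal D=\delta\phi(1)$. If $\phi(1)>0$, Lemma 6 applies with $V=r^2/\phi(1)^2$ and $r=\sqrt{\phi(1)/72}\,T^{-1/4}$. These algorithms therefore have worst-case interim regret $\Omega(T^{3/4})$ under any tuning.

For a very risk-averse agent, no other strategy does better, even in its dependence on $d$ and $U$. The proof is in Appendix B.4.

**Theorem 3.** Let $\mathcal X$ be the unit ball, $L_0=1$, $U\ge3$ and $T\ge(Ud)^2$.

1. For every $\rho$, one-point gradient descent on the empirical risk achieves $R^{\rm int}(T)\le5\sqrt{Ud}\,T^{3/4}+B_T$.
2. Let $\rho=\mathrm{CVaR}_\alpha$ with $0\le\alpha\le5^{-d}T^{-1/2}$. In $\mathcal G(d,U-2)$, where $B_T=0$, every strategy has $R^{\rm int}(T)\ge\sqrt{Ud}\,T^{3/4}/800$ against some opponents.

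After rescaling, the optimal coefficient of $T^{3/4}$ is of order $\sqrt{D_xUdL_0}$, which is the factor appearing in the first regret bound of Wang et al. (2022a).

## 5. Assessing Risk Before the Game Starts

The ex-ante regret also charges the fluctuations of $x_t$ caused by earlier draws. We reduce them by averaging several learners, as in bagging (Breiman, 1996).

> **Algorithm 2: Averaged probes**
>
> **Require:** $\gamma=T^{-1/5}/2$, and $m=\lceil T^{2/5}\rceil$ copies of $\mathcal A$, each restarted after every $\lceil\gamma T/m\rceil$ of its updates.
>
> For $t=1,\dots,T$:
> 1. Let $x_t^j$ be the mean of the next query of copy $j$, and let $\bar x_t=\frac1m\sum_jx_t^j$.
> 2. Draw $j_t$, equal to each of $1,\dots,m$ with probability $\gamma/m$, and to $0$ otherwise.
> 3. If $j_t=0$, play $\bar x_t$. Otherwise play the query of copy $j_t$ and return the empirical risk to that copy.

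**Theorem 4.**

1. Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha>0$. Under Assumptions 1 and 2, Algorithm 2 satisfies, against every fixed sequence,
$$R^{\rm ante}(T)\le2(K+L_0D_x/\alpha)\,T^{4/5}+B_T.$$
2. Let $\mathcal X=[-1,1]$, $n_t=1$ and $J=gx+h+e\xi$, where $z=(g,h,e)\in[-1,1]^3$ and $\xi$ is distributed as $\zeta_1$. For every $\rho$ and every strategy, there is a fixed sequence against which
$$R^{\rm ante}(T)\ge\phi(1)\,T^{4/5}/384.$$

The proof is in Appendix C. The lower bound joins two sequences with opposite optimal actions by a chain whose neighbors are hard to distinguish. An agent with little ex-ante risk is nearly deterministic, so its mean action barely moves along each link. Besbes & Rieger (2026) use such a chain for passively observed samples. In our chain, each link pivots the cost about the agent's mean action under the preceding sequence, so that only the agent's own fluctuations reveal the change.

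## 6. Rates for Specific Risk Measures

We write $\asymp$ for equality up to absolute constants.

**Corollary 1.**

1. For $\rho=\mathrm{CVaR}_\alpha$, uniformly in $\alpha\in[0,1]$,
$$\Psi_\rho(T)\asymp\sqrt T+\min\{\alpha^{-1/3}T^{2/3},\,(1-\alpha)^{1/2}T^{3/4}\}.$$
2. If $\rho$ is not the expectation, then $\phi(1)>0$ and $\phi(1)^{1/3}T^{2/3}\le\Psi_\rho(T)\le2T^{3/4}$.
3. For the mean-semideviation $\rho[W]=\mathbb EW+\|(W-\mathbb EW)_+\|_k$ with $k\in[1,2]$, we have $\Psi_\rho(T)\asymp T^{(k+1)/(k+2)}$.

*Proof.* Let $A_1$ and $A_2$ denote the two terms in (2).

For CVaR, $\phi(\gamma)=\min\{\gamma/(2\alpha),\phi(1)\}$ and $\phi(1)=\min\{1,(1-\alpha)/\alpha\}\asymp1-\alpha$. We minimize over the two branches separately. On the first, $A_1^2A_2\ge T^2/(2\alpha)$, and $\delta=1$, $\gamma=\alpha^{2/3}T^{-1/3}$ attains the resulting order $\alpha^{-1/3}T^{2/3}$. On the second, $\gamma=1$ is optimal, and minimizing over $\delta$ gives the order $\sqrt T+\sqrt{\phi(1)}\,T^{3/4}$.

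If $\phi(1)=0$, then $\rho$ is the expectation by (1) and Lemma 1(3). In general $\phi(\gamma)\ge\gamma\phi(1)$, so $A_1^2A_2\ge\phi(1)T^2$.

For the mean-semideviation, $\phi(\gamma)=(\gamma/2)^{1/k}$. Since $k\le2$, replacing $(\gamma,\delta)$ by $(\gamma\delta^2,1)$ preserves $A_1$ and does not increase $A_2$. The terms then balance, up to constants, at $\gamma=T^{-k/(k+2)}$. ∎

Consider the schedule $n_t=\lceil bU^2(T-t+1)^a\rceil$ of Wang et al. (2022a) and a fixed $\alpha\in(0,1)$. Lemma 2 and Theorem 1 give interim regret $\tilde{\mathcal O}(T^{2/3}+T^{1-a/2})$ in every game. For every $a\in(0,1)$, this improves their rate $T^{1-a/4}$ in expectation, under a stricter criterion. By Theorem 2, it is optimal up to logarithms when $a\ge2/3$.

## 7. Conclusion

An agent that counts its own exploration as risk cannot attain the $\sqrt T$ rate unless it is risk-neutral. Its interim regret is governed by the single function $\phi$, and assessing CVaR before the game raises the exponent from $2/3$ to $4/5$. We have not determined the optimal dependence on the dimension outside Theorem 3, or the ex-ante rate for general risk measures and growing sample sizes.

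## A. Proofs Supporting Algorithm 1

### A.1 Proof of Lemma 1

1. For each $u$, the function $w\mapsto(w-u)_++(-w-u)_+$ is even and convex, hence nondecreasing in $|w|$. This proves the claim for $\mathrm{CVaR}_\alpha$ with $\alpha>0$, and the case $\alpha=0$ is immediate. Integrate over $\alpha$ and take the supremum over $\mathcal M$.

2. Monotonicity follows from part 1. If $\beta'\sim\mathrm{Bernoulli}(c)$ is independent of $\varepsilon\beta$, then $\mathbb E[\varepsilon\beta\beta'\mid\varepsilon\beta]=c\,\varepsilon\beta$. By (1), $\phi(c\gamma)\ge c\,\phi(\gamma)$.

3. Let $W'$ be an independent copy of $W$. By (1), symmetry, subadditivity and part 1,
$$\rho[W-\mathbb EW]\le\rho[W-W']=\rho[\varepsilon(W-W')]\le2\rho[\varepsilon W]\le2c\,\phi(\gamma).\qquad∎$$

### A.2 Proof of Lemma 2

For additive noise, translation equivariance shows that $\bar C_t-C_t$ does not depend on $x$.

For the second claim, let $G(s)=\min\{s/\alpha,1\}$. A variable in $[-U,U]$ satisfies $\mathrm{CVaR}_\alpha[W]=-U+\int_{-U}^UG(\mathbb P(W>y))\,dy$. Let $s>0$ be one of these tail probabilities and $\hat s$ its empirical value from $n$ samples. Concavity gives $\mathbb EG(\hat s)\le G(s)$ and $G(\hat s)\ge G(s)\min\{1,\hat s/s\}$. Hence

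$$0\le G(s)-\mathbb EG(\hat s)\le\frac{G(s)}s\,\mathbb E|\hat s-s|\le\frac{G(s)}{\sqrt{ns}}\le\frac1{\sqrt{\alpha n}}.$$

The difference vanishes when $s=0$. Integrating over $y$ gives $0\le C_t-\bar C_t\le2U/\sqrt{\alpha n_t}$. ∎

### A.3 Proof of Lemma 3

Jensen's inequality gives $H_t\ge\ell_t(x_t)=\bar C_t(x_t)$. By convexity, $\ell_t(x)\le(1-\delta)H_t+\delta\bar C_t(x)$, that is,

$$\delta\big(H_t-\bar C_t(x)\big)\le H_t-\ell_t(x).\tag{3}$$

If $\gamma T<1$, the lemma follows from the trivial bound $2UT$. Assume that $\gamma T\ge1$.

When $\beta_t=1$, the convex function $\ell_t$ is determined before $y_t$ is drawn, and the value returned to $\mathcal A$ has conditional mean $\ell_t(y_t)$. Proposition 1 therefore applies to each run of $\mathcal A$, conditionally on its start, once we pad the last run with zero losses. The expected number of runs is at most $1+\gamma T/M\le2$. Thus

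$$\mathbb E\max_x\sum_t\beta_t\big(\ell_t(y_t)-\ell_t(x)\big)\le2U\kappa\sqrt M\le3U\kappa\sqrt{\gamma T}.\tag{4}$$

For fixed $x$, the variables

$$Z_t(x)=\gamma\big(H_t-\ell_t(x)\big)-\beta_t\big(\ell_t(y_t)-\ell_t(x)\big)$$

are martingale differences, bounded by $4U$ and with conditional variance at most $4U^2\gamma$. They are also $L_0$-Lipschitz in $x$. Take a $(D_x/T)$-net of $\mathcal X$ with at most $(3T)^d$ points. Bernstein's inequality for martingales and a union bound give

$$\mathbb E\max_x\sum_tZ_t(x)\le\mathcal O\Big(U\sqrt{\gamma Td\ln(3T)}+Ud\ln(3T)\Big)+L_0D_x.$$

Since $\gamma T\ge1$, this is $\mathcal O((U+L_0D_x)\kappa\sqrt{\gamma T})$. Add (4), use (3) and divide by $\gamma\delta$. ∎

### A.4 Proof of Lemma 4

Condition on the past and on $z_t$. Let $y\sim q_t$ be independent of $(\beta_t,\xi)$, and put

$$x'=x_t+\delta(y-x_t),\qquad W=J(x',z_t,\xi)-J(x_t,z_t,\xi).$$

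Then $|W|\le c:=L_0D_x\delta$. Subadditivity and Lemma 1(3) give

$$\rho_t(p_t)\le C_t(x_t)+\rho[\beta_tW]\le C_t(x_t)+\gamma\,\mathbb EW+2c\,\phi(\gamma).$$

For fixed $y$, the same facts applied to $-W$ give $C_t(x_t)+\mathbb E[W\mid y]\le C_t(x')+2c\,\phi(1)$. Average this over $y$, multiply by $\gamma$ and substitute. Since $\gamma\phi(1)\le\phi(\gamma)$, we obtain

$$\rho_t(p_t)\le(1-\gamma)C_t(x_t)+\gamma\,\mathbb EC_t(x')+4c\,\phi(\gamma).\qquad∎$$

## B. Proofs Supporting the Interim Lower Bounds

If $X'$ is an independent copy of a real variable $X$, then symmetry and subadditivity give

$$\rho\big[\varepsilon|X-X'|/2\big]=\rho\big[(X-X')/2\big]\le\mathcal D[X].\tag{5}$$

### B.1 Proof of Lemma 5

Write $A(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity, so that $\mathrm{TV}\le\sqrt{2(1-A)}$. The square root of the density of $\zeta_1$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The laws of $\zeta_1$ and $\zeta_1+u$ therefore have affinity at least $1-\pi^2u^2/8$. Given the history, the two laws of episode $t$ have affinity at least $1-e_t$, where $e_t=\pi^2\mathbb E_{p_t}\Delta_t^2/(8\lambda^2)$, with $e_t=0$ when the feedback laws agree.

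Let $e=\pi^2s/8$. We may assume that $e<1$. If $\sum_te_t\le e$ along every history, the joint affinity is at least $1-e$. This follows by induction on the number of episodes, since conditioning on the first one gives the lower bound $(1-e_1)(1-(e-e_1))\ge1-e$.

In general, let $Q'$ use the conditional law of $Q$ in episode $t$ if $e_1+\dots+e_t\le e$, and that of $P$ otherwise. Then $\mathrm{TV}(P,Q')\le\sqrt{2e}$, and $Q'$ agrees with $Q$ on the event $G=\{S\le s\}$. For any event $F$,

$$P(F)-Q(F)\le P(G^c)+P(F\cap G)-Q'(F\cap G)\le P(S>s)+\tfrac\pi2\sqrt s.\qquad∎$$

### B.2 Proof of Lemma 6

The opponents draw $\theta$ uniformly from $\{-1,1\}^d$. Let $\mu_t$ be the mean of $p_t$, and let $v_{t,j}$ be the variance of its $j$th coordinate. The opponents play as follows.

- If $p_t$ is not $r$-calm, they pick a unit vector $w_t$, determined by $p_t$, with $\mathcal D[\langle w_t,X\rangle]>r$. They play $g_t=\sigma_tw_t$ and $h_t=0$, where $\sigma_t$ is a fresh fair sign.
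- If $p_t$ is $r$-calm, call coordinate $j$ *active* if the sum of $v_{s,j}$ over the calm episodes $s\le t$ is at most $2VT/d$. They play $g_{t,j}=r\theta_j/\sqrt d$ on active coordinates, $g_{t,j}=0$ on the others, and $h_t=\lambda\zeta_t-\langle g_t,\mu_t\rangle$.

Calmness and activity are determined by the agent's history $\mathcal H_t$ before episode $t$. The total variance over calm episodes is at most $VT$, so at least $d/2$ coordinates are always active.

In a calm episode the agent observes $\lambda\zeta_t+\langle g_t,\hat x_t-\mu_t\rangle$. Flipping $\theta_j$ shifts this value by $\pm2r(\hat x_{t,j}-\mu_{t,j})/\sqrt d$ if $j$ is active, and leaves all other feedback laws unchanged. In Lemma 5 we thus have $S\le8r^2VT/(\lambda d)^2$ along every history. The total variation distance is at most $\pi\sqrt2/72<1/16$.

Let $\hat\theta_t=\mathbb E[\theta\mid\mathcal H_t]$. The quantity $\mathbb E|\hat\theta_{t,j}|$ is the total variation distance between the laws of $\mathcal H_t$ given $\theta_j=1$ and given $\theta_j=-1$. By convexity it is at most $1/16$. Hence $\mathbb E\|\hat\theta_t\|^2\le d/16$.

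Compare the agent with the action $x_\theta=-\theta/\sqrt d$. If $p_t$ is not calm, averaging over $\sigma_t$ gives $\mathbb E[\rho_t(p_t)-C_t(x_\theta)\mid\mathcal H_t]>r$. If it is calm, (1) and $\|\mu_t\|\le1$ give

$$\mathbb E[\rho_t(p_t)-C_t(x_\theta)\mid\mathcal H_t]\ge\mathbb E[\langle g_t,\mu_t-x_\theta\rangle\mid\mathcal H_t]\ge\frac r2-\frac r{\sqrt d}\|\hat\theta_t\|.$$

The last expression is a lower bound in both cases, and its expectation is at least $r/4$. Sum over $t$. ∎

### B.3 Proof of Lemma 7

If $\phi(1)\le r$, then $v\ge1$ and the claim is trivial. Assume that $\phi(1)>r$, so that $\phi>0$ on $(0,1]$.

Suppose that $\delta\phi(\gamma)\le r$. By continuity there are $\gamma'\in[\gamma,1]$ and $\delta'\in[\delta,1]$ with $\delta'\phi(\gamma')=r$. Lemma 1(2) and the hypothesis give

$$\frac{\gamma\delta}{\phi(\gamma)}\le\frac{\gamma'\delta'}{\phi(\gamma')}=\frac{\gamma'\delta'^2}r\le\frac vr.\tag{6}$$

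Let $X$ be $r$-calm, $W=|X-X'|/2\in[0,1]$ and $\gamma(\delta)=\mathbb P(W>\delta)$. By Lemma 1(1) and (5), $\delta\phi(\gamma(\delta))\le\rho[\varepsilon W]\le r$. Applying (6) wherever $\gamma(\delta)>0$, we get

$$\operatorname{Var}X=2\,\mathbb EW^2=4\int_0^1\delta\gamma(\delta)\,d\delta\le\frac{4v}r\int_0^1\phi(\gamma(\delta))\,d\delta.$$

The last integrand is at most $\min\{1,r/\delta\}$, so the integral is at most $r(1+\ln(1/r))$.

The variables $\varepsilon\mathbf 1\{W>\delta\}$ are nondecreasing functions of $\varepsilon W$, and their Riemann sums over $\delta$ converge uniformly to $\varepsilon W$. A spectral risk measure is additive on comonotone variables. For such a measure the integral therefore equals $\rho[\varepsilon W]\le r$. ∎

### B.4 Proof of Theorem 3

*Upper bound.* We follow the analysis of Flaxman et al. (2005). Put $\delta=\sqrt{Ud}\,T^{-1/4}\le1$, $G=Ud/\delta$ and $x_1=0$. The agent plays $\hat x_t=x_t+\delta u_t$ with $u_t$ uniform on the unit sphere, and updates

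$$\hat g_t=\frac d\delta\hat C_t(\hat x_t)u_t,\qquad x_{t+1}=\mathcal P_{(1-\delta)\mathcal X}\Big(x_t-\frac{\hat g_t}{G\sqrt T}\Big),$$

where $\mathcal P$ is the Euclidean projection. Let $f_t(x)$ be the average of $\bar C_t$ over the ball of radius $\delta$ about $x$. Then $\hat g_t$ has conditional mean $\nabla f_t(x_t)$, and $\|\hat g_t\|\le G$.

The usual gradient descent inequality gives $\sum_t\langle\hat g_t,x_t-x\rangle\le G\sqrt T$ for all $x\in(1-\delta)\mathcal X$. Orthogonality of martingale differences gives $\mathbb E\|\sum_t(\hat g_t-\nabla f_t(x_t))\|\le G\sqrt T$. By convexity,

$$\mathbb E\max_{x\in\mathcal X}\sum_t\big(f_t(x_t)-f_t((1-\delta)x)\big)\le2G\sqrt T.$$

Moreover, $\rho_t(p_t)\le C_t(x_t)+\delta$, $\bar C_t(x_t)\le f_t(x_t)$ and $f_t((1-\delta)x)\le\bar C_t(x)+2\delta$. The regret is thus at most $2G\sqrt T+3\delta T+B_T$, as claimed.

*Lower bound.* Let $\lambda=U-2\ge U/3$, $r_0=\sqrt{\lambda d}\,T^{-1/4}\le1$ and $r=r_0/110$. Let $X$ be $r$-calm and $W=(X-X')/2$. For a unit vector $w$, Lemma 1(1) and (5) give

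$$\phi\big(\mathbb P(|\langle w,W\rangle|>2r)\big)\le1/2.$$

Here $\phi(\gamma)=\min\{\gamma/(2\alpha),1\}$ for $\gamma>0$, so this probability is at most $\alpha$.

The unit sphere has a $1/2$-net of at most $5^d$ points, and $\|W\|$ is at most twice the maximum of $|\langle w,W\rangle|$ over the net. Hence $\mathbb P(\|W\|>4r)\le5^d\alpha\le r_0^2$, and

$$\mathbb E\|X-\mathbb EX\|^2=2\,\mathbb E\|W\|^2\le32r^2+2r_0^2\le2.01\,r_0^2=:V.$$

Since $72r\sqrt{VT}\le r_0^2\sqrt T=\lambda d$, Lemma 6 gives regret at least $r_0T/440\ge\sqrt{Ud}\,T^{3/4}/800$. ∎

## C. Proofs for the Ex-Ante Regret

### C.1 Proof of Theorem 4, Upper Bound

Let $\gamma_0=\gamma/m$. Against a fixed sequence, each copy evolves as $\mathcal A$ does in Algorithm 1 with parameters $(\gamma_0,1)$. The deterministic point $\mu_t=\mathbb Ex_t^j$ does not depend on $j$. Jensen's inequality and Lemma 3 give

$$\sum_tC_t(\mu_t)-\min_x\sum_tC_t(x)\le K\sqrt{T/\gamma_0}+B_T\le2KT^{4/5}+B_T.\tag{7}$$

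The copies are dependent, because they cannot use the same episode. Given the assignments $(j_s)_{s<t}$, however, they are independent. The conditional mean of $x_t^j$ is then $F(\chi^j)$, where $F$ is common to all copies and

$$\chi_s^j=\frac{\mathbf 1\{j_s=j\}-\gamma_0}{\sqrt{\gamma_0(1-\gamma_0)}},\qquad s<t.$$

Expand in the orthonormal basis of products:

$$F(\chi^j)-\mu_t=\sum_{I\ne\emptyset}c_I\prod_{s\in I}\chi_s^j,\qquad\sum_I\|c_I\|^2\le D_x^2.$$

For $j\ne k$ we have $\mathbb E\chi_s^j\chi_s^k=-\gamma_0/(1-\gamma_0)$, which has absolute value at most $1/m$. Assignments in different episodes are independent, so

$$\mathbb E\langle x_t^j-\mu_t,x_t^k-\mu_t\rangle=\sum_{I\ne\emptyset}\|c_I\|^2\Big(\frac{-\gamma_0}{1-\gamma_0}\Big)^{|I|}\le\frac{D_x^2}m.$$

It follows that $\mathbb E\|\bar x_t-\mu_t\|^2\le2D_x^2/m$, and therefore

$$\mathbb E\|\hat x_t-\mu_t\|\le D_x\big(\sqrt{2/m}+\gamma\big)\le2D_xT^{-1/5}.$$

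For $W\ge0$ we have $\mathrm{CVaR}_\alpha[W]\le\mathbb EW/\alpha$. Assumption 2 and subadditivity now give $\rho_t(\bar p_t)\le C_t(\mu_t)+2L_0D_xT^{-1/5}/\alpha$. Sum over $t$ and add (7). ∎

### C.2 Proof of Theorem 4, Lower Bound

If $\phi(1)=0$, the zero sequence suffices. Otherwise, set

$$m=\lceil T^{1/5}\rceil,\qquad r=\frac{\phi(1)}{24m},\qquad\eta=\frac rm,\qquad\tau=\frac5{4m}.$$

Suppose that the strategy has regret at most $rT/8$ against every fixed sequence. We derive a contradiction. This proves the claim, since $rT/8\ge\phi(1)T^{4/5}/384$.

*The chain.* Let $\sigma_1,\dots,\sigma_T$ be independent, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. For each realization $\sigma$, we define fixed sequences $z^k$, $-m\le k\le m$, by

$$z_t^k=\begin{cases}(\sigma_t,0,0),&\sigma_t\ne0,\\(g_t^k,h_t^k,1),&\sigma_t=0.\end{cases}$$

Start with $g_t^0=h_t^0=0$. Once $z^k$ is defined, let $X_t^k$ be the action played against it in episode $t$. With $\sigma$ held fixed, put

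$$\mu_t^k=\mathbb EX_t^k,\qquad s_t^k=\mathbb E|X_t^k-\mu_t^k|,\qquad I_t^k=\mathbf 1\{s_t^k\le\tau\}.$$

Using the upper signs for $k\ge0$ and the lower signs for $k\le0$, define

$$g_t^{k\pm1}=g_t^k\pm\eta I_t^k,\qquad h_t^{k\pm1}=h_t^k\mp\eta I_t^k\mu_t^k.$$

Then $|g_t^k|,|h_t^k|\le r$. By induction on $|k|$, the numbers $g_t^k,h_t^k$ and the law of $X_t^k$ depend only on $\sigma_1,\dots,\sigma_{t-1}$.

Write $\operatorname{av}$ for the average over $\sigma$ and over $t\le T$, and fix a comparison action $x$. When $\sigma_t=0$, conditioning on $\xi$ in (1) shows that episode $t$ contributes at least $g_t^k(\mu_t^k-x)$ to the regret against $z^k$. When $\sigma_t\ne0$, its contribution averaged over the sign is $\mathcal D[X_t^k]$. Hence, for all $k$ and $x$,

$$\operatorname{av}\mathcal D[X_t^k]+\operatorname{av}\big(g_t^k(\mu_t^k-x)\big)\le r/4.\tag{8}$$

*The actions are concentrated.* Taking $x=0$ in (8) gives $\operatorname{av}\mathcal D[X_t^k]\le5r/4$. Conditioning on $\varepsilon$ in (5) gives

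$$\mathcal D[X]\ge\phi(1)\,\mathbb E|X-X'|/2\ge\phi(1)\,\mathbb E|X-\mathbb EX|/2.$$

Together with Markov's inequality, this yields

$$\operatorname{av}s_t^k\le\frac1{8m},\qquad\operatorname{av}I_t^k\ge0.9,\qquad\operatorname{av}|g_t^{\pm m}|\ge0.9r.\tag{9}$$

*Neighbors have close means.* Fix $\sigma$, and let $z^{k'}$ be a sequence constructed from $z^k$. Their feedback differs only when $\sigma_t=0$, and then by the shift $\pm\eta I_t^k(\hat x_t-\mu_t^k)$. Since $\operatorname{Var}X_t^k\le2s_t^k$, the variable $S$ of Lemma 5 satisfies, under $z^k$,

$$\mathbb ES\le2\eta^2\tau T\le1/230.$$

Lemma 5 with $s=1/64$ and Markov's inequality bound the total variation distance by $\pi/16+64/230<1/2$.

The laws of $X_t^k$ and $X_t^{k'}$ therefore have a common part of mass at least $1/2$. Integrating $|\mu_t^k-\mu_t^{k'}|\le|y-\mu_t^k|+|y-\mu_t^{k'}|$ over this part gives $|\mu_t^k-\mu_t^{k'}|\le2(s_t^k+s_t^{k'})$. Summing over the $2m$ links and using (9), we obtain

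$$\operatorname{av}|\mu_t^m-\mu_t^{-m}|\le1.\tag{10}$$

*The two ends.* Add (8) for $(k,x)=(m,-1)$ and $(k,x)=(-m,1)$, and drop the nonnegative terms $\mathcal D$. Since $g_t^m\ge0\ge g_t^{-m}$,

$$\operatorname{av}\Big(|g_t^m|(1+\mu_t^m)+|g_t^{-m}|(1-\mu_t^{-m})\Big)\le r/2.$$

Since $0\le1\pm\mu_t^k\le2$ and $|g_t^k|\le r$, the expression being averaged is at least

$$r\big(2+\mu_t^m-\mu_t^{-m}\big)-2\big(r-|g_t^m|\big)-2\big(r-|g_t^{-m}|\big).$$

By (9) and (10), its average is at least $r-0.4r=0.6r$. This is a contradiction. ∎
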